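# Graph Neural Tangent Kernel: A Short Proof of Convergence on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural tangent kernel (GNTK) describes how the output of a graph neural network moves under gradient descent. Krishnagopal and Ruiz (2023) state that, along a convergent graph sequence, the GNTK converges in operator norm to a graphon NTK. We give a short, self-contained proof. The kernel has finite rank, so it suffices to follow finitely many signals through the layers, and no operator-norm estimate on the graph shifts is needed. Read literally, with an arbitrary 1-Lipschitz activation and arbitrary weights, the statement is false, and we give a ReLU counterexample. It holds for all weights and data exactly when the activation is continuously differentiable, and our proof covers every such activation. For the ReLU, the same proof applies at almost every choice of weights. For an arbitrary 1-Lipschitz activation, we prove convergence in probability under random initialization.

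## 1. Introduction

Graph neural networks (GNNs) are often used on graphs so large that training is expensive to run and hard to analyze. One tool for the analysis is the neural tangent kernel (NTK) of Jacot et al. (2018), which is built from the derivatives of the output with respect to the weights. Its graph version is the GNTK (Du et al., 2019).

Graphons, the limits of dense graph sequences (Lovász, 2012), make it possible to ask what happens to this kernel as the graph grows. Krishnagopal and Ruiz (2023), henceforth KR, defined the graphon NTK (WNTK). Their main result, Theorem 5.1 of that paper, states that the GNTK converges to the WNTK in operator norm. Their proof expands the kernel layer by layer, bounds the pre-activation errors by one induction, and bounds the errors in the powers of the graph shift by another.

### 1.1. Contributions

Our main contribution is a simpler proof of GNTK convergence (Thm. 5.1), given in full in Appendix A. It uses one induction, never expands the kernel, and tracks no constants. Its only tools are dominated convergence and the density of simple functions. It handles any number of features and arbitrary $L^2$ signals, and it works directly with cut-norm convergence.

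We depart from the printed statement in one respect. KR assume only that the activation $\sigma$ is 1-Lipschitz, but the kernel contains $\sigma'$, and for the ReLU the GNTKs can fail to have any limit (Sec. 6). Thm. 5.1 therefore carries a regularity condition, which is automatic for $C^1$ activations.

Our second contribution (Thm. 5.2) shows that the printed statement fails for *every* activation outside $C^1$, and establishes what remains true for those activations. It is not used in the proof of Thm. 5.1.

## 2. Related Work

**Neural tangent kernels and gradients.** The WNTK and the convergence statement are due to KR, and theirs is the only earlier proof we know. It bounds the error through $\|\mathbf W_n-\mathbf W\|_{L^2}$, which need not vanish along a convergent sequence: it equals $1/2$ for unweighted graphs converging to the constant graphon $1/2$. This step can be repaired with the known comparison of cut and operator norms (Ruiz et al., 2020b, Prop. 4). We need only a one-line relative of that comparison, which we prove.

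Cerviño et al. (2021) compare GNN and graphon loss gradients on sampled graphs, assuming that the graphon, the signals and $\sigma'$ are Lipschitz. Yan et al. (2026) obtain rates for the gradients of graph neural differential equations with smooth activations.

**Graphons and size generalization.** Convergence of GNN outputs is studied by Ruiz et al. (2020a), Keriven et al. (2020) and Maskey et al. (2023). Levin et al. (2025) formulate transferability as continuity in a limit space, which can be checked one operation at a time. We apply that principle to forward-mode differentiation (Wengert, 1964).

**Lipschitz compositions.** Thm. 5.2 uses the chain rule of Serrin and Varberg (1969). Its last part adapts a classical argument for the continuity of Lipschitz composition on Dirichlet and Sobolev spaces (Ancona, 1976; Marcus and Mizel, 1979). We claim no novelty for these tools.

## 3. Graph and Graphon Neural Networks

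### 3.1. Graph Neural Networks

Let $\mathbf G_n$ be an undirected graph on $n$ nodes, with edge weights $w(i,j)\in[0,1]$ and normalized adjacency matrix $[\mathbf A_n]_{ij}=w(i,j)/n$. A GNN takes an input $\mathbf x_n\in\mathbb R^{n\times F_0}$ through the layers

$$\mathbf z\mapsto\sigma\Big(\sum_{k=0}^{K-1}\mathbf A_n^k\,\mathbf z\,\mathbf H_{l,k}\Big),\qquad l=1,\dots,L.$$

The entries of the matrices $\mathbf H_{l,k}\in\mathbb R^{F_{l-1}\times F_l}$ form the weight vector $\mathcal H\in\mathbb R^P$. The number $P$ does not depend on $n$.

Throughout, $\sigma:\mathbb R\to\mathbb R$ is 1-Lipschitz and acts entrywise. We fix a Borel function $\sigma':\mathbb R\to[-1,1]$ that equals the derivative of $\sigma$ wherever the derivative exists. Thus $\sigma'$ is continuous if and only if $\sigma\in C^1$.

### 3.2. Graphon Neural Networks

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$. Its shift operator

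$$(TZ)(u)=\int_0^1\mathbf W(u,v)Z(v)\,dv$$

has norm at most one on $L^2$, and acts on each feature separately. The graphon neural network (WNN) with input $X\in L^2([0,1];\mathbb R^{F_0})$ is

$$Y_0=X,\qquad U_l=\sum_{k=0}^{K-1}T^kY_{l-1}\mathbf H_{l,k},\qquad Y_l=\sigma(U_l).\tag{1}$$

Split $[0,1]$ into $n$ equal intervals $I_1,\dots,I_n$. The graph and its input induce step functions, $\mathbf W_n=w(i,j)$ on $I_i\times I_j$ and $X_n=[\mathbf x_n]_i$ on $I_i$. The shift $T_n$ of $\mathbf W_n$ acts on step signals as $\mathbf A_n$ acts on vectors. The GNN is therefore the WNN (1) with data $(\mathbf W_n,X_n)$.

KR use the notion of convergence of Ruiz et al. (2020b, Defs. 1 and 2). The graphs converge in homomorphism density, and the signals converge in $L^2$ under a node labeling for which the graphs converge in cut norm. With that labeling fixed for both inputs $\mathbf x_n,\mathbf x_n'$, the hypothesis is

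$$\|\mathbf W_n-\mathbf W\|_\square\to0,\qquad\|X_n-X\|\to0,\qquad\|X_n'-X'\|\to0,\tag{2}$$

where $\|\mathbf D\|_\square=\sup_{R,S}\big|\int_{R\times S}\mathbf D\big|$ over measurable $R,S\subseteq[0,1]$. Unmarked norms are $L^2$ norms or the corresponding operator norms.

## 4. Graph and Graphon Neural Tangent Kernel

Let $h$ be one of the $P$ weights. Applying the chain rule to (1) defines the derivatives $V_l^h$ of $U_l$ and $J_l^h$ of $Y_l$:

$$J_0^h=0,\qquad V_l^h=\sum_{k=0}^{K-1}T^k\big(J_{l-1}^h\mathbf H_{l,k}+Y_{l-1}\,\partial_h\mathbf H_{l,k}\big),\qquad J_l^h=\sigma'(U_l)\,V_l^h.\tag{3}$$

Here $\partial_h\mathbf H_{l,k}$ is a constant matrix of zeros and ones, and the last product is entrywise. A prime on a signal means that the input is $X'$ instead of $X$.

Write $a\otimes b$ for the operator $Z\mapsto a\langle b,Z\rangle$, which has norm $\|a\|\|b\|$. The WNTK is

$$\Theta=\Theta(X,X';\mathbf W,\mathcal H)=\sum_hJ_L^h\otimes J_L^{\prime\,h}.\tag{4}$$

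This is the definition of KR, whose layerwise expansion results from unrolling (3).

A subscript $n$ means that the data are $(\mathbf W_n,X_n,X_n')$. In particular, $\Theta_n=\Theta(X_n,X_n';\mathbf W_n,\mathcal H)$ is the WNTK induced by the GNTK. Its integral kernel on $I_i\times I_j$ is the $(i,j)$ entry of the GNTK matrix, or the $(i,j)$ block if there are several outputs.

## 5. Convergence of the Graph NTK to the Graphon NTK

Call $\mathcal H$ *regular* for $(\mathbf W,X)$ if, for every weight $h$, layer $l$ and feature,

$$\sigma'\text{ is continuous at }U_l(u)\text{ for almost every }u\text{ with }V_l^h(u)\ne0.\tag{5}$$

This condition involves only the limit, and it always holds when $\sigma\in C^1$. The main result is proved in Appendix A.

**Theorem 5.1.** *Let $\mathbf W$ be a graphon, let $X,X'\in L^2$, and assume (2). Fix any depth $L$, filter length $K$, widths $F_l$, weights $\mathcal H$ and 1-Lipschitz activation $\sigma$. If $\sigma\in C^1$, or more generally if $\mathcal H$ is regular for $(\mathbf W,X)$ and $(\mathbf W,X')$, then*

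$$\lim_{n\to\infty}\big\|\Theta(X_n,X_n';\mathbf W_n,\mathcal H)-\Theta(X,X';\mathbf W,\mathcal H)\big\|=0.\tag{6}$$

For tanh, the sigmoid and softplus, this is the statement of KR with nothing added. The next theorem, proved in Appendix B, accounts for the activations outside $C^1$.

**Theorem 5.2.** *Let $\sigma$ be 1-Lipschitz.*

*(i) If $\sigma\notin C^1$, there are a one-layer network and data satisfying (2) for which (6) fails.*

*(ii) Suppose $\sigma'$ is continuous almost everywhere. Then, for every architecture and every $(\mathbf W,X)$, Lebesgue-almost every $\mathcal H$ is regular.*

*(iii) With no further condition on $\sigma$, (2) implies $\int_Q\|\Theta_n-\Theta\|\,d\mathcal H\to0$ for every architecture and every bounded cube $Q\subset\mathbb R^P$.*

By (i), Thm. 5.1 proves the printed statement for every activation for which it is true.

Now let the weights be drawn from a distribution with a density, such as a Gaussian initialization. For the ReLU and the leaky ReLU, (ii) gives (6) almost surely, simultaneously for all sequences converging to $(\mathbf W,X,X')$. For an arbitrary 1-Lipschitz activation, (iii) and Markov's inequality give convergence in Lebesgue measure on each cube, and hence (6) in probability.

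## 6. Counterexamples

Both examples have one layer and one feature, and $\mathbf 1$ denotes the constant signal.

**The ReLU at fixed weights.** For $n\ge8$, place $n$ nodes on a cycle and join distinct nodes at distance at most $r_n=\lfloor n/4\rfloor+(-1)^n$. The induced graphons converge, even in $L^2$, to the indicator that $u$ and $v$ are within $1/4$ of each other in $\mathbb R/\mathbb Z$. The normalized degree $d_n=2r_n/n$ tends to $1/2$. It is larger than $1/2$ for even $n$ and smaller for odd $n$.

Take $K=2$, weights $(h_0,h_1)=(-1,2)$ and all inputs equal to $\mathbf 1$. Then

$$\Theta_n=\sigma'(2d_n-1)^2\,(1+d_n^2)\;\mathbf 1\otimes\mathbf 1.$$

For the ReLU, this tends to $\frac54\,\mathbf 1\otimes\mathbf 1$ along even $n$ and vanishes for odd $n$. The GNTKs have no limit, whatever value is assigned to $\sigma'(0)$.

**Failure on a positive-measure set of weights.** Part (iii) cannot be strengthened to almost-everywhere convergence. Let $C\subset[1,2]$ be compact and nowhere dense with positive measure, and let $\sigma(t)=\int_0^t\mathbb I_C$. Take any convergent graph sequence, $K=1$ with weight $h$, and $X_n=X_n'=a_n\mathbf 1$. Then

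$$\Theta_n=\sigma'(a_nh)^2a_n^2\;\mathbf 1\otimes\mathbf 1.$$

For each $j$, the open sets $\{h:ah\notin C\}$ with $1<a<1+1/j$ cover $C$, so finitely many values of $a$ suffice. Listing these values for $j=1,2,\dots$ gives a sequence $a_n\to1$. For every $h\in C$ we have $\Theta_n=0$ infinitely often, whereas $\Theta=\mathbf 1\otimes\mathbf 1$ for almost every $h\in C$.

## 7. Conclusions

The GNTK converges because it is a finite sum of products of gradients, and each operation that computes a gradient preserves $L^2$ limits. The one operation that needs a hypothesis is multiplication by $\sigma'$. That hypothesis always holds for $C^1$ activations, holds at almost all weights for the ReLU, and cannot be dropped. As in KR, the results concern dense graph limits and a fixed finite architecture.

## A. Proof of GNTK Convergence

*Proof of Thm. 5.1.* Arrows between signals denote $L^2$ convergence. We use two facts, each applied feature by feature.

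**(a)** *If $Z_n\to Z$, then $T_nZ_n\to TZ$.*

Since $\|T_n\|\le1$, we may replace $Z_n$ by $Z$. By the same bound, linearity and the density of simple functions, we may take $Z$ to be the indicator of a set $S$. Then $g=(T_n-T)Z$ satisfies $|g|\le1$, so

$$\|g\|^2\le\int|g|=\int_{\{g>0\}\times S}(\mathbf W_n-\mathbf W)-\int_{\{g<0\}\times S}(\mathbf W_n-\mathbf W)\le2\|\mathbf W_n-\mathbf W\|_\square\to0.$$

**(b)** *If $U_n\to U$, $V_n\to V$ and the pair $(U,V)$ satisfies (5), then $\sigma'(U_n)V_n\to\sigma'(U)V$.*

Since $|\sigma'|\le1$, we may replace $V_n$ by $V$. Every subsequence has a further subsequence along which $U_n\to U$ almost everywhere. Along it, $(\sigma'(U_n)-\sigma'(U))V$ tends to zero almost everywhere by (5), and is bounded in absolute value by $2|V|$. Dominated convergence gives the claim.

Now fix a weight $h$. We show by induction that $Y_{l,n}\to Y_l$ and $J_{l,n}^h\to J_l^h$. For $l=0$ this follows from (2). If it holds for $l-1$, then (a), applied to the finite sums in (1) and (3), gives $U_{l,n}\to U_l$ and $V_{l,n}^h\to V_l^h$. Hence $Y_{l,n}\to Y_l$ because $\sigma$ is Lipschitz, and $J_{l,n}^h\to J_l^h$ by (b).

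The same holds for the input $X'$. By (4),

$$\|\Theta_n-\Theta\|\le\sum_h\Big(\|J_{L,n}^h-J_L^h\|\,\|J_{L,n}^{\prime\,h}\|+\|J_L^h\|\,\|J_{L,n}^{\prime\,h}-J_L^{\prime\,h}\|\Big),\tag{7}$$

and each of the $P$ terms tends to zero. ∎

*Remark (rates).* Suppose $\sigma'$ is Lipschitz and $X,X'$ are bounded, so that all limit signals in (1) and (3) are bounded. The errors in (a) and (b) are then at most

$$\|Z_n-Z\|+\|T_n-T\|\|Z\|\qquad\text{and}\qquad\|V_n-V\|+\operatorname{Lip}(\sigma')\|V\|_\infty\|U_n-U\|.$$

The same induction gives $\|\Theta_n-\Theta\|=O\big(\|T_n-T\|+\|X_n-X\|+\|X_n'-X'\|\big)$.

## B. Proofs for Nonsmooth Activations

*Proof of Thm. 5.2(i).* Choose $t_n\to t$ with $\sigma'(t_n)\not\to\sigma'(t)$. Since $\sigma$ is Lipschitz and not constant, there is $a\ne0$ with $\sigma'(a)\ne0$. Take one layer, one feature and $K=2$, with $h_0\notin\{0,t\}$ and $h_1=2(t-h_0)$.

Give every pair of nodes of $\mathbf G_n$, loops included, the weight $\frac12+(t_n-t)/h_1$. This lies in $[0,1]$ for large $n$, and the limit graphon is $\mathbf W\equiv\frac12$. Let $X_n=X=\mathbf 1$, so that the pre-activation is $t_n$ on $\mathbf G_n$ and $t$ in the limit.

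Let $\mathbf x_n'$ equal $a/h_0$ on the first $\lfloor n/2\rfloor$ nodes, $-a/h_0$ on the last $\lfloor n/2\rfloor$, and zero on the middle node if there is one. Its limit $X'$ equals $\pm a/h_0$ on the two halves of $[0,1]$. Since $T_nX_n'=TX'=0$, only $h_0$ contributes to (4):

$$\Theta_n=\sigma'(t_n)\,\mathbf 1\otimes g_n,\qquad\Theta=\sigma'(t)\,\mathbf 1\otimes g.$$

Here $g_n=\sigma'(h_0X_n')X_n'$ converges to $g=\sigma'(h_0X')X'\ne0$, because these functions are uniformly bounded and differ only on the middle interval. Thus (6) would force $\sigma'(t_n)\to\sigma'(t)$. ∎

**Differentiation in a weight.** The other two parts use the following theorem of Serrin and Varberg (1969).

> If $\varphi$ is absolutely continuous on a compact interval and $N\subset\mathbb R$ is Lebesgue-null, then $\varphi'=0$ almost everywhere on $\varphi^{-1}(N)$.

It implies a chain rule. Let $\rho$ be Lipschitz, and let $\rho'$ be a bounded function that is the derivative of $\rho$ outside a null set $N$. Then $\rho\circ\varphi$ is absolutely continuous, and $(\rho\circ\varphi)'=\rho'(\varphi)\varphi'$ almost everywhere. Indeed, the ordinary chain rule applies almost everywhere off $\varphi^{-1}(N)$, and both sides vanish wherever $\varphi'=0$.

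Choose finite Borel representatives of the data. The signals in (1) and (3) are then Borel functions of $(\mathcal H,u)$. For $\mathcal H$ in a bounded set they are bounded by a constant times $1+|X(u)|$. This follows by induction from $|TZ|\le\|Z\|_{L^1}$, $|\sigma(t)|\le|\sigma(0)|+|t|$ and $|\sigma'|\le1$. Moreover:

**(D)** *For fixed $u$ and fixed values of the other weights, $U_l$ and $Y_l$ are locally absolutely continuous in $h$, with derivatives $V_l^h$ and $J_l^h$ almost everywhere.*

This is clear for $Y_0$. It passes from $Y_{l-1}$ to $U_l$ by the product rule and Fubini's theorem, which lets $T$ commute with integration in $h$. It passes from $U_l$ to $Y_l$ by the chain rule above.

*Proof of Thm. 5.2(ii).* The discontinuity set $N$ of $\sigma'$ is Borel and null. Fix $h$, $l$ and a feature. By (D) and the Serrin–Varberg theorem, the Borel set

$$\{(\mathcal H,u):U_l\in N,\ V_l^h\ne0\}$$

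meets every line in the direction of $h$ in a null set. By Fubini's theorem it is null, and so is its section in $u$ for almost every $\mathcal H$. This is (5). There are only finitely many weights, layers and features, so almost every $\mathcal H$ is regular. ∎

*Proof of Thm. 5.2(iii).* Take $Q$ open, and repeat the induction of Appendix A in $\mathcal L=L^2(Q\times(0,1))$. Fact (a) holds in $\mathcal L$: after replacing $Z_n$ by $Z$, apply it for almost every $\mathcal H$ and use dominated convergence. Multiplication by a weight and composition with $\sigma$ are continuous on $\mathcal L$.

It remains to replace (b). By (D), we may assume that $U_n\to U$ and $V_n\to V$ in $\mathcal L$, with $V_n=\partial_hU_n$ and $V=\partial_hU$. Complete $\sigma$ to a plane curve of unit speed:

$$\gamma(t)=\Big(\sigma(t),\int_0^t\sqrt{1-\sigma'(s)^2}\,ds\Big),\qquad\gamma'=\Big(\sigma',\sqrt{1-(\sigma')^2}\Big).$$

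Since $\gamma$ is Lipschitz, for every $\psi\in C_c^\infty(Q\times(0,1))$ the chain rule and integration by parts give

$$\int\gamma'(U_n)V_n\,\psi=-\int\gamma(U_n)\,\partial_h\psi\;\longrightarrow\;-\int\gamma(U)\,\partial_h\psi=\int\gamma'(U)V\,\psi.$$

Since $|\gamma'|=1$, we also have

$$\|\gamma'(U_n)V_n\|=\|V_n\|\to\|V\|=\|\gamma'(U)V\|.$$

The sequence $\gamma'(U_n)V_n$ is therefore bounded and converges weakly to $\gamma'(U)V$, and its norms converge to the norm of the limit. In a Hilbert space this implies strong convergence. The first coordinate gives $\sigma'(U_n)V_n\to\sigma'(U)V$ in $\mathcal L$.

The induction now yields $J_{L,n}^h\to J_L^h$ and $J_{L,n}^{\prime\,h}\to J_L^{\prime\,h}$ in $\mathcal L$. Integrating (7) over $Q$ and applying the Cauchy–Schwarz inequality completes the proof. ∎
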